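# Nonparametric online Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online variational Bayes replaces the posterior by a Gaussian after each mini-batch and uses that Gaussian as the next prior. Existing guarantees that the result is close to the full posterior are finite-dimensional, and they need mini-batches, or a warm start, that grow with the dimension. We study the same recursion for an unknown function, with a periodic Matérn prior and a log-concave likelihood such as the logistic, probit or Poisson one. The first mini-batch has a fixed size, and later ones may be single observations. At every smoothness level, the online posterior contracts in the supremum norm at the usual rate $\epsilon_N$, up to a logarithmic factor. Its total variation distance from the full posterior is at most of order $\sqrt N\epsilon_N^2\log N$. For classification we prove a lower bound that matches this up to the logarithm, so the online Bernstein–von Mises theorem holds on a Hölder class if and only if $\epsilon_N=o(N^{-1/4})$. Beyond this threshold the two posteriors can become mutually singular even though the one-step errors are summable. For classification with logits bounded by $5/2$, the theorem needs no initial mini-batch.

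## 1 Introduction

An online learning procedure revises its inference when new observations arrive and never refits the earlier ones. Bayes' formula has this form, since each posterior can serve as the next prior. Outside conjugate models the posterior must be simplified after each update, usually by replacing it with a Gaussian. Gaussian process models with non-Gaussian likelihoods are a long-standing application of this idea (Csató and Opper, 2002; Bui et al., 2017). Each replacement is permanent, and the basic question is whether the errors add up.

Lee, Choi and Chae (2026) studied this question for regular models of dimension $p$. With mini-batches of size $n$, they bounded the total variation distance to the full posterior by $(p^3/n)^{1/2}$, up to logarithms, and called this the *online Bernstein–von Mises (BvM) theorem*. Lee, Choi, Kim and Chae (2026) treated single observations, using a modified update and a warm start of order $p\log p$. Both arguments need a block of data that determines every coordinate of the parameter. For an unknown function there is no such block. At any time infinitely many directions are still governed by the prior, and new ones keep becoming relevant.

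We consider i.i.d. pairs $(X_i,Y_i)$, where $X_i$ lies in the $d$-dimensional torus and $Y_i$ has conditional log density $\ell(\cdot,f(X_i))$. The true function $f_0$ has smoothness $\beta$, and the prior $\Pi_0$ is a Matérn process of smoothness $\alpha$. The $t$-th mini-batch $\mathbf D_t$ has index set $I_t=\{N_{t-1}+1,\dots,N_t\}$, with $N_0=0$. Let $\mathcal Q$ be the class of Gaussian measures on continuous functions, and let $K$ be the Kullback–Leibler divergence. The online posteriors are

$$
\widetilde\Pi_t(df)\propto \exp\Big\{\sum_{i\in I_t}\ell(Y_i,f(X_i))\Big\}\Pi_{t-1}(df),\qquad 
\Pi_t=\operatorname*{argmin}_{Q\in\mathcal Q}K(Q;\widetilde\Pi_t). \tag{1}
$$

We compare them with the full posteriors $\Pi(\cdot\mid\mathbf D_{1:t})$.

Let $\epsilon_N=N^{-(\alpha\wedge\beta)/(2\alpha+d)}$ be the usual contraction rate. Our main result, Theorem 9, assumes that the size $n$ of the first mini-batch exceeds a constant. It states that, with probability at least $1-1/n$,

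$$
d_V\big(\Pi_t,\Pi(\cdot\mid\mathbf D_{1:t})\big)\le C\sqrt{N_t}\,\epsilon_{N_t}^2\log N_t\qquad\text{for all }t .
$$

The total variation distance $d_V$ is taken on the whole function space, and the later mini-batch sizes are arbitrary. The bound tends to zero exactly when

$$
\alpha\wedge\beta>\frac\alpha2+\frac d4,\qquad\text{that is,}\qquad \epsilon_N=o(N^{-1/4}). \tag{2}
$$

Theorem 12 shows that the rate is sharp up to the logarithm and that (2) is necessary. Estimation has no such threshold: by Theorem 8, the online posterior contracts at the rate $\epsilon_N\sqrt{\log N}$ for all $\alpha,\beta>0$. Lee, Choi and Chae conjectured that their theorem fails when every mini-batch has size one. Theorem 10 gives an infinite-dimensional model in which it holds for exactly that recursion.

Section 2 fixes the setting, and Section 3 outlines the argument. Sections 4 and 5 analyze the variational updates and their accumulated remainders. The upper bounds are in Section 6 and the lower bound is in Section 7. Section 8 discusses limitations. Proofs are in the Appendix.

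### 1.1 Related works

#### 1.1.1 Frequentist methods

Averaged stochastic gradient descent is efficient in parametric models (Polyak and Juditsky, 1992), and it attains optimal rates in kernel least squares (Dieuleveut and Bach, 2016). The recursion (1) is closer to second-order methods, such as the online Newton step (Hazan et al., 2007) and the extended Kalman filter (de Vilmarest and Wintenberger, 2021). The proof of Theorem 10 uses their quadratic potential, together with a log-determinant bound as in Seeger et al. (2008).

We also use equivalent kernels, which go back to Silverman (1984). The idea of transferring an envelope from a population kernel to its empirical version is due to Nychka (1995). Yang et al. (2017) applied equivalent kernels to Gaussian process regression.

#### 1.1.2 Bayesian methods

Recursive variational updates were proposed by Broderick et al. (2013) and, in the Gaussian form (1), by Lambert et al. (2022). The two papers discussed above are the closest theoretical works. In infinite dimensions, Ohn (2026) bounds the predictive regret of truncated sequence posteriors and of sparse Gaussian process regression. Those examples have exact recursive sufficient statistics, so the errors of repeated projection do not arise.

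For batch data, contraction rates under Gaussian priors are given by van der Vaart and van Zanten (2008). Gaussian approximations of high- and infinite-dimensional posteriors are studied by Shang and Cheng (2018), Katsevich and Rigollet (2024) and Spokoiny and Panov (2025). The rate $N^{-1/4}$ is familiar as a sufficient condition in semiparametric BvM theorems (Castillo and Rousseau, 2015). We know of no earlier online BvM theorem for a non-conjugate nonparametric model.

### 1.2 Notations

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$. We write $C^\beta$ for the Hölder–Zygmund space $B^\beta_{\infty\infty}(\mathbb T)$, and $Z$ for a standard normal variable or vector. Positive constants $c,C$ may change from line to line. They may depend on the model, on $f_0$ and on $\alpha,\beta,d$. They do not depend on sample sizes, mini-batch sizes or the cutoff $J$ below.

## 2 Preliminaries

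### 2.1 Setup for online learning

Primes denote derivatives in $z$. Put

$$
\ell_i(z)=\ell(Y_i,z),\qquad z_i=f_0(X_i),\qquad \xi_i=\ell_i'(z_i),\qquad w_i^\circ=-\ell_i''(z_i).
$$

We use the following assumptions, in which $K_0$ is a constant.

**(A0)** For every $y$, the map $z\mapsto\ell(y,z)$ is concave and three times continuously differentiable, with $|\ell''|+|\ell'''|\le K_0e^{K_0|z|}$.

**(A1)** The function $f_0$ belongs to $C^\beta$ for some $\beta>0$, and $X_1$ has a continuous density $p_X$. Moreover $\mathbb E[\xi_1\mid X_1]=0$ and $\mathbb E[e^{|\xi_1|/K_0}\mid X_1]\le2$. The function $W(x)=p_X(x)\,\mathbb E[w_1^\circ\mid X_1=x]$ is continuous and strictly positive.

**(P)** The prior $\Pi_0$ is a centered Gaussian process with covariance

$$
\Sigma_0(x,y)=\sum_{k\in\mathbb Z^d}\lambda_ke^{2\pi\mathrm i k\cdot(x-y)},\qquad \lambda_k=\frac{\chi(k/J)}{(1+|k|^2)^{\nu}},\qquad \nu=\alpha+\frac d2,\quad\alpha>0 .
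$$

Here $\chi:\mathbb R^d\to[0,1]$ is a fixed smooth, even, compactly supported function equal to one on the unit ball, and $J\in[1,\infty]$. All sample sizes considered are at most $J^{2\nu}$.

**(S)** The first mini-batch has size $N_1=n\ge n_0$, for a large enough constant $n_0$.

Assumptions (A0) and (A1) cover well-specified logistic, probit and Poisson regression with $f_0\in C^\beta$ and a continuous positive design density. The choice $J=\infty$ gives the periodic Matérn process and allows an infinite stream. A finite $J$ gives a model with $O(J^d)$ parameters. We assume $\beta<\nu$ throughout. This loses nothing, because decreasing $\beta$ to a value above $\alpha$ does not change $\epsilon_N$.

### 2.2 Definitions

For a sample size $m$, define a bandwidth, a pointwise variance, a rate and an envelope by

$$
h_m=m^{-1/(2\nu)},\quad v_m=\frac1{mh_m^d}=h_m^{2\alpha},\quad \delta_m=\epsilon_m\sqrt{\log m},\quad \omega_m(x)=v_m\Big(1+\frac{|x|}{h_m}\Big)^{-d-1}.
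$$

Then $v_m\le\epsilon_m^2$, $\int\omega_m\asymp1/m$ and $\sum_{i\le m}\epsilon_i^2\asymp m\epsilon_m^2$. We take $n_0$ so large that $\delta_m$ is small and decreasing for $m\ge n_0$. For a kernel $A$, let

$$
[A]_m=\sup_{x,y}\frac{|A(x,y)|}{\omega_m(x-y)} .
$$

Let $\mathbb H$ be the reproducing kernel Hilbert space of $\Sigma_0$. A *site* is a concave polynomial $q_i$ of degree at most two, and its weight is $w_i=-q_i''$. Sites $q_1,\dots,q_m$ define the Gaussian measure

$$
Q(df)\propto\exp\Big\{\sum_{i\le m}q_i(f(X_i))\Big\}\Pi_0(df).
$$

Its covariance $\Sigma$ is the reproducing kernel of $\mathbb H$ under the inner product

$$
\langle u,\tilde u\rangle_\Sigma=\langle u,\tilde u\rangle_{\mathbb H}+\sum_{i\le m}w_iu(X_i)\tilde u(X_i).
$$

Its mean $\mu\in\mathbb H$ is determined by

$$
\langle\mu,u\rangle_{\mathbb H}=\sum_{i\le m}q_i'(\mu(X_i))\,u(X_i),\qquad u\in\mathbb H. \tag{3}
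$$

We define the remainders, the defects and the *accumulated defect* of the sites by

$$
r_i=\ell_i-q_i,\qquad e_i=|r_i'(z_i)|+r_i''(z_i)^2,\qquad \Delta=\sup_x\sum_{i\le m}e_i\,\omega_m(x-X_i).
$$

By (A0) and Taylor's theorem,

$$
|r_i'(z)|\le C\{e_i+(z-z_i)^2\}\qquad\text{if }|z-z_i|\le1. \tag{4}
$$

The *oracle site* $q_i^\circ$ is the second-order Taylor polynomial of $\ell_i$ at $z_i$. It has defect zero. We write $\mu_m^\circ$ and $\Sigma_m^\circ$ for the mean and covariance defined by the first $m$ oracle sites.

Finally, let $G_m$ be the reproducing kernel of $\mathbb H$ under the norm $\|u\|_{G_m}^2=\|u\|_{\mathbb H}^2+m\int Wu^2$. The corresponding smoothing bias is

$$
b_m(x)=m\int G_m(x,y)W(y)f_0(y)\,dy-f_0(x).
$$

## 3 High-level overview of the nonparametric online BvM theorem

### 3.1 Proof framework and our contributions

Under (1), observation $i$ leaves behind a site that is fitted on arrival and never revised. If the online mean is then within $O(\delta_i)$ of $f_0$, the defect of this site is $O(\delta_i^2)$.

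We show that the covariance at a later time $m$ is dominated by $\omega_m$, and that the effect of all past defects is controlled by the single number $\Delta$. This gives

$$
\Delta\lesssim\frac1m\sum_{i\le m}\delta_i^2\asymp\delta_m^2\ll\delta_m,
$$

which closes an induction over $m$. The argument is deterministic on one event. It therefore applies to any mini-batch schedule, although the sites depend on the data in a complicated way. Working in the supremum norm avoids the factors of the effective dimension that Hilbert-space bounds on squared errors would introduce.

A perturbation of size $\delta_m^2$ is harmless for estimation. It becomes visible in total variation when it reaches $m^{-1/2}$, the posterior standard deviation of a smooth linear functional. This explains (2). For the lower bound we compute the leading accumulated error and show that it does not cancel.

### 3.2 Example: Gaussian process classification

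In the *logistic model*, $Y_i\in\{0,1\}$ has success probability $\Lambda(f_0(X_i))$, where $\Lambda(z)=1/(1+e^{-z})$. The density $p_X$ is continuous and positive.

**Proposition 1.** *Consider the logistic model under (P) with $J=\infty$. Let all mini-batches have size $n$, let $N=nT$, and suppose that $n\to\infty$ and $T\to\infty$ at arbitrary rates. Then $d_V(\Pi_T,\Pi(\cdot\mid\mathbf D_{1:T}))\to0$ in probability for every $f_0\in C^\beta$ if and only if (2) holds.*

This follows from Theorems 9 and 12. When $\beta=\alpha$, apply Theorem 12(a) to $f_0\equiv1$.

## 4 Variational approximation

For $\hat z_i\in\mathbb R$ and $\sigma_i\ge0$, define a site, up to an additive constant, by

$$
q_i'(z)=\mathbb E_Z\ell_i'(\hat z_i+\sigma_iZ)+(z-\hat z_i)\,\mathbb E_Z\ell_i''(\hat z_i+\sigma_iZ). \tag{5}
$$

If $|\hat z_i-z_i|+\sigma_i\le1$ and $|z-\hat z_i|\le1$, Taylor expansion at $\hat z_i$ gives

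$$
|r_i'(z)|+r_i''(z)^2\le C\{(z-\hat z_i)^2+\sigma_i^2\}. \tag{6}
$$

The next characterization is known in finite dimensions (Opper and Archambeau, 2009; Challis and Barber, 2013).

**Lemma 2.** *Suppose that (A0) and (P) hold. The minimizer $\Pi_t$ in (1) exists and is unique. It is the only measure proportional to $\exp\{\sum_{i\in I_t}q_i(f(X_i))\}\Pi_{t-1}(df)$, with sites of the form (5), under which $f(X_i)\sim\mathcal N(\hat z_i,\sigma_i^2)$ for every $i\in I_t$.*

Thus $\Pi_t$ is defined by $N_t$ sites. We denote its mean and covariance by $\mu_t$ and $\Sigma_t$.

The following bound measures the effect of replacing sites by the exact log-likelihoods. It requires no concentration result for the resulting non-Gaussian measure.

**Proposition 3.** *Suppose that (A0) and (P) hold. Let $Q$, with mean $\mu$ and covariance $\Sigma$, be defined by $m\ge2$ sites. For $I\subset\{1,\dots,m\}$, let $P(df)\propto\exp\{\sum_{i\in I}r_i(f(X_i))\}Q(df)$. Put $\rho^2=8\log m\,\max_{i\le m}\Sigma(X_i,X_i)$, and assume that $|r_i'(z)|\le a_i$ whenever $i\in I$ and $|z-\mu(X_i)|\le3\rho$. Then*

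$$
d_V(P,Q)\le C\Big(\sum_{i,j\in I}a_ia_j|\Sigma(X_i,X_j)|\Big)^{1/2}+Cm^{-2}.
$$

The proof uses a logarithmic Sobolev inequality, as Kasprzak et al. (2025) do for Laplace approximations. The tails are handled by a variant of Borell's (1974) lemma.

## 5 Analysis of covariance kernels and remainder terms

**Lemma 4.** *Suppose that (A1) and (P) hold. For $m\ge n_0$,*

$$
[G_m]_m\le C,\qquad \inf_xG_m(x,x)\ge cv_m,\qquad\|b_m\|_\infty\le Ch_m^\beta .
$$

For a signed measure $\zeta$, kernels $A,\tilde A$ and a function $u$, write

$$
(A\star_\zeta\tilde A)(x,y)=\int A(x,s)\tilde A(s,y)\,\zeta(ds),\qquad (A\star_\zeta u)(x)=\int A(x,s)u(s)\,\zeta(ds).
$$

Define $\zeta_m^\circ$ by $\int u\,d\zeta_m^\circ=\sum_{i\le m}w_i^\circ u(X_i)-m\int Wu$, and put $\gamma_m=\sqrt{v_m\log m}$. Note that $\gamma_m\le\delta_m$.

**Lemma 5.** *Suppose that (A0), (A1) and (P) hold. For each $n\ge n_0$ there is an event $\mathscr E_n$, of probability at least $1-1/n$, on which the following hold for all $m\ge n$ and $j\le m$:*

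$$
\sup_x\sum_{i\le j}\omega_m(x-X_i)\le C\Big(\frac jm+\gamma_m^2\Big), \tag{7}
$$

$$
[G_m\star_{\zeta_m^\circ}G_m]_m\le C\gamma_m,\qquad \|G_m\star_{\zeta_m^\circ}b_m\|_\infty\le C\gamma_mh_m^\beta, \tag{8}
$$

$$
\Big\|\sum_{i\le m}\xi_iG_m(\cdot,X_i)\Big\|_\infty\le C\gamma_m. \tag{9}
$$

On this event we can treat all choices of sites simultaneously. Let $U_m=\sum_{i\le m}\xi_i\Sigma_m^\circ(\cdot,X_i)$.

**Proposition 6.** *Suppose that (A0), (A1) and (P) hold. There is a constant $c_0>0$ such that, on $\mathscr E_n$ and for all $m\ge n$, any $m$ sites with $\Delta\le c_0$ satisfy*

$$
[\Sigma-G_m]_m\le C(\gamma_m+\sqrt\Delta),\qquad\|\mu-\mu_m^\circ\|_\infty\le C(\Delta+\delta_m^2). \tag{10}
$$

*Moreover,*

$$
\|U_m\|_\infty\le C\gamma_m,\qquad\|\mu_m^\circ-f_0-b_m-U_m\|_\infty\le C\gamma_mh_m^\beta. \tag{11}
$$

*In particular, $[\Sigma]_m\le C$ and $\|\mu-f_0\|_\infty\le C(\delta_m+\Delta)$.*

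The next result shows that the recursion keeps $\Delta$ small. It permits an arbitrary initial segment with moderate total defect.

**Proposition 7.** *Suppose that (A0), (A1) and (P) hold. There are constants $B_0\ge1$ and $c_1\in(0,1/2]$ with the following property. Let $n\ge n_0$ and $B_0\le B\le c_1/\delta_n$, and let $t_0\ge0$ satisfy $N_{t_0+1}\ge n$. On the event $\mathscr E_n\cap\{\sum_{i\le N_{t_0}}e_i\le B^2\}$, for every $t>t_0$, the sites of $\Pi_t$ satisfy*

$$
\Delta\le CB^2\delta_{N_t}^2\le c_0,\qquad\|\mu_t-f_0\|_\infty+\sup_x\Sigma_t(x,x)^{1/2}\le B\delta_{N_t}.
$$

## 6 Online Bernstein–von Mises theorem

We begin with estimation, for which no restriction on $\alpha$ and $\beta$ is needed.

**Theorem 8 (Contraction).** *Suppose that (A0), (A1), (P) and (S) hold. On $\mathscr E_n$, for all $t\ge1$,*

$$
\Pi_t\big(\|f-f_0\|_\infty>C\delta_{N_t}\big)\le N_t^{-1},\qquad\|\mu_t-f_0\|_\infty\le C\delta_{N_t},
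$$

$$
\|\mu_t-\mu^\circ_{N_t}\|_\infty\le C\delta_{N_t}^2,\qquad[\Sigma_t-\Sigma_{N_t}^\circ]_{N_t}\le C\delta_{N_t}.
$$

For $\alpha=\beta$ this is the minimax rate up to a logarithmic factor. The second line says that, to first order, the procedure behaves as if every likelihood had been expanded at the true function.

**Theorem 9 (Nonparametric online Bernstein–von Mises theorem).** *Suppose that (A0), (A1), (P) and (S) hold. Then*

$$
\mathbb P\Big(d_V\big(\Pi_t,\Pi(\cdot\mid\mathbf D_{1:t})\big)\le C\sqrt{N_t}\,\epsilon_{N_t}^2\log N_t\ \text{ for all }t\ge1\Big)\ge1-n^{-1}.
$$

The theorem is uniform in $J$. For a horizon $N$, the choice $J=N^{1/(2\alpha+d)}$ makes (1) the finite-dimensional algorithm of Lee, Choi and Chae, with $p\asymp N^{d/(2\alpha+d)}$ parameters. If $\beta\ge\alpha>d/2$, it stores $O(p^2)=o(N)$ numbers and its error is $O(p\log N/\sqrt N)$. No mini-batch has to grow with $p$.

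The first mini-batch serves only to start the induction. For classification with moderate logits it can be dropped.

**Theorem 10 (Mini-batches of size one).** *Consider the logistic model under (P) with $J=\infty$, and let $N_t=t$ for all $t$. Suppose that $f_0\in C^\beta$, that $\|f_0\|_\infty\le5/2$ and that (2) holds. Then, almost surely as $t\to\infty$,*

$$
\|\mu_t-f_0\|_\infty=O(\delta_t),\qquad d_V\big(\Pi_t,\Pi(\cdot\mid\mathbf D_{1:t})\big)=O\big(\sqrt t\,\epsilon_t^2\log t\big).
$$

The bound on $f_0$ allows all success probabilities between $0.08$ and $0.92$.

Under (2), the online posterior also gives efficient inference for smooth linear functionals.

**Corollary 11.** *Suppose that (2) holds and that $\mathbb E[\xi_1^2\mid X_1]=\mathbb E[w_1^\circ\mid X_1]$. Assume either the conditions of Theorem 9 with $n\to\infty$, or those of Theorem 10. Let $\psi\not\equiv0$ satisfy $\psi/W\in C^{\alpha\wedge\beta}$, and put $V_\psi=\int\psi^2/W$. As $N=N_T\to\infty$,*

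$$
\sqrt N\int\psi(\mu_T-f_0)\rightsquigarrow\mathcal N(0,V_\psi),\qquad N\operatorname{Var}_{\Pi_T}\Big(\int\psi f\Big)\to V_\psi\ \text{ in probability}.
$$

*Hence central credible intervals for $\int\psi f$ have asymptotically exact coverage.*

## 7 Sharpness of the online Bernstein–von Mises theorem

**Theorem 12 (Lower bound).** *Consider the logistic model under (P) with $J=\infty$. Let all mini-batches have size $n\ge n_0$, possibly depending on $T$, and let $N=nT$ with $T\to\infty$. Suppose that either*

*(a) $\beta>\alpha$ and $f_0$ is any nonzero element of $C^\beta$; or*

*(b) $\beta<\alpha$ and $f_0(x)=\sum_{j\ge0}2^{-j\beta}\{2+\cos(2\pi2^jx_1)\}$, which belongs to $C^\beta$.*

*Then, with probability at least $1-n^{-1}-o(1)$,*

$$
d_V\big(\Pi_T,\Pi(\cdot\mid\mathbf D_{1:T})\big)\ge c\,\big(1\wedge\sqrt N\epsilon_N^2\big).
$$

*If $\sqrt N\epsilon_N^2\to\infty$, the right-hand side may be replaced by any constant less than one.*

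To see that accumulation alone can cause this failure, we bound the error of a single projection.

**Proposition 13.** *Suppose that (A0), (A1), (P) and (S) hold, and put $n_t=|I_t|$. On $\mathscr E_n$, for all $t\ge1$,*

$$
d_V(\Pi_t,\widetilde\Pi_t)\le C\sqrt{n_t(1\wedge n_tv_{N_t})}\;v_{N_t}\log N_t .
$$

Taking $t=1$ shows that batch variational Bayes has error $O(\sqrt Nv_N\log N)$. This vanishes for $\alpha>d/2$, whatever the value of $\beta$.

Now take $\alpha>d$, $\beta<\alpha/2+d/4$ and $f_0$ as in Theorem 12(b). With mini-batches of a fixed size $n$, on $\mathscr E_n$,

$$
\sum_{t=1}^\infty d_V(\Pi_t,\widetilde\Pi_t)\le Cn^{-(\alpha-d)/(2\alpha+d)}\log n .
$$

Thus the full posterior is asymptotically Gaussian, and the sum of all one-step errors is arbitrarily small for large $n$. Nevertheless, with probability at least $1-n^{-1}-o(1)$, the online posterior is nearly singular to the full posterior.

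## 8 Discussion

For these Gaussian process models, the accuracy of online variational Bayes is governed by the rate of estimation. Its total variation error has order $\sqrt N\epsilon_N^2$, up to a logarithm. Theorem 12 applies whenever $n=o(N)$, so larger mini-batches do not move the threshold.

Several questions remain open. We use a periodic domain and fixed hyperparameters, so boundaries and adaptation to $\beta$ are not covered. For finite $J$, the comparison is with the full posterior under the same truncated prior. Our upper and lower bounds differ by a factor $\log N$, and the lower bound is proved only for the logistic model. Finally, we do not know whether the restriction on $\|f_0\|_\infty$ in Theorem 10 can be removed.

## Appendix A. Proofs for Section 4

**Proof of Lemma 2.** The density of $\widetilde\Pi_t$ with respect to $\Pi_{t-1}$ depends only on $\mathbf f=(f(X_i))_{i\in I_t}$. By the chain rule for the Kullback–Leibler divergence, we may restrict attention to measures that have the same conditional law given $\mathbf f$ as $\Pi_{t-1}$.

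Write $\mathbf f=\mathbf a+A\theta$, where $A$ has full column rank and $\theta\sim\mathcal N(0,\mathbf I)$ under $\Pi_{t-1}$. Put $L(\theta)=\sum_{i\in I_t}\ell_i(\mathbf f_i)$. For the candidate law $\theta\sim\mathcal N(u,S^2)$, with $S$ positive definite, the objective is a constant plus

$$
\tfrac12|u|^2+\tfrac12\operatorname{tr}S^2-\log\det S-\mathbb E_ZL(u+SZ).
$$

Since $L$ is concave, this function is strictly convex and has compact sublevel sets. It therefore has exactly one stationary point, which is its minimizer. Differentiating with respect to $u$ and $S^2$ gives

$$
u=\mathbb E_Z\nabla L(u+SZ),\qquad S^{-2}=\mathbf I-\mathbb E_Z\nabla^2L(u+SZ).
$$

These equations say exactly that $\mathcal N(u,S^2)$ has density proportional to $\exp\{-|\theta|^2/2+\sum_iq_i(\mathbf f_i)\}$, with the sites (5) computed from its own marginals. ∎

**Proof of Proposition 3.** Under $Q$, represent $(f(X_i))_{i\le m}$ as $(\mu(X_i))_{i\le m}+A\theta$, where $\theta$ is standard normal and $AA^\top=(\Sigma(X_i,X_j))_{i,j}$. The density of $P$ depends only on this vector. We may therefore identify $Q$ with $\mathcal N(0,\mathbf I)$ and $P$ with the measure proportional to $e^gQ$, where

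$$
g(\theta)=\sum_{i\in I}r_i\big(\mu(X_i)+(A\theta)_i\big).
$$

We have $r_i''\le w_i$. Also $A^\top\operatorname{diag}(w_i)A\preceq\mathbf I$, because $\sum_iw_iu(X_i)^2\le\|u\|_\Sigma^2$. Hence $P$ is log-concave.

Let $\mathcal C=\{\theta:\|A\theta\|_\infty\le\rho\}$. A union bound gives $Q(\mathcal C^c)\le m^{-2}$. On $3\mathcal C$,

$$
|\nabla g|^2\le\eta^2:=\sum_{i,j\in I}a_ia_j|\Sigma(X_i,X_j)| .
$$

Let $\bar P$ and $\bar Q$ be $P$ and $Q$ conditioned on $3\mathcal C$. A standard Gaussian conditioned on a convex set satisfies the logarithmic Sobolev inequality $K(\bar P;\bar Q)\le\frac12\int|\nabla g|^2d\bar P$ (Bobkov and Ledoux, 2000). Pinsker's inequality gives $d_V(\bar P,\bar Q)\le\eta/2$. Consequently,

$$
\bar P(\mathcal C^c)\le\eta_1:=\eta/2+m^{-2}.
$$

We may assume $\eta_1\le1/5$, since otherwise the claim is trivial. Put $\varphi(R)=P(R\mathcal C\setminus\mathcal C)/P(\mathcal C)$. Then $\varphi(3)\le5\eta_1/4\le1/4$.

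For $R\ge3$, the midpoint of a point of $\mathcal C$ and a point of $(2R-1)\mathcal C\setminus3\mathcal C$ lies in $R\mathcal C\setminus\mathcal C$. A log-concave measure satisfies $P(\frac12E+\frac12F)^2\ge P(E)P(F)$, so

$$
\varphi(2R-1)\le\varphi(3)+\varphi(R)^2 .
$$

Induction along $R=3,5,9,\dots$ gives $\varphi(R)\le2\varphi(3)$. Hence $P(\mathcal C^c)\le5\eta_1/2$. The claim follows from $d_V(P,Q)\le P(\mathcal C^c)+d_V(\bar P,\bar Q)+Q(\mathcal C^c)$. ∎

## Appendix B. Proofs for Section 5

We first record three elementary facts.

*Resolvent identity.* Let $A$ and $\tilde A$ be reproducing kernels of $\mathbb H$ for inner products related by $\langle u,\tilde u\rangle_{\tilde A}=\langle u,\tilde u\rangle_A+\int u\tilde u\,d\zeta$. Take $u=A(x,\cdot)$ and $\tilde u=\tilde A(\cdot,y)$, and then use symmetry. This gives

$$
\tilde A=A-A\star_\zeta\tilde A=A-\tilde A\star_\zeta A. \tag{12}
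$$

*Products.* One of $|x-s|$ and $|s-y|$ is at least $|x-y|/2$. Therefore

$$
\omega_m(x-s)\,\omega_m(s-y)\le C\omega_m(x-y)\{\omega_m(x-s)+\omega_m(s-y)\}. \tag{13}
$$

With $|\zeta|_m=\sup_x\int\omega_m(x-s)\,|\zeta|(ds)$, it follows that

$$
[A\star_\zeta\tilde A]_m\le C|\zeta|_m[A]_m[\tilde A]_m,\qquad\|A\star_\zeta u\|_\infty\le|\zeta|_m[A]_m\|u\|_\infty. \tag{14}
$$

*Approximation.* Let $\mathcal A$ be the Fourier multiplier $(1+|k|^2)^\nu$. The $j$-th Littlewood–Paley block of $f_0$ has supremum norm $O(2^{-j\beta})$. On that block, $\mathcal A$ and $\mathcal A^{1/2}$ have norms $O(2^{2j\nu})$ and $O(2^{j\nu})$. Let $f_m$ be the sum of the blocks supported in $|k|\le1/h_m$, a region where $\chi(k/J)=1$. Since $\beta<\nu$,

$$
\|f_m-f_0\|_\infty\le Ch_m^\beta,\qquad\|\mathcal Af_m\|_\infty\le Cmh_m^\beta,\qquad\|f_m\|_{\mathbb H}^2\le Cmh_m^{2\beta}. \tag{15}
$$

**Proof of Lemma 4.** Write $h=h_m$.

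**Step 1: Constant weights.** For $w\in[\min W,\max W]$, let $G_m^w$ be the kernel obtained by replacing $W$ with $w$. Then

$$
G_m^w(x,y)=\frac1m\sum_kF(hk)e^{2\pi\mathrm ik\cdot(x-y)},\qquad F(u)=\frac{\chi(u/(hJ))}{(h^2+|u|^2)^\nu+w\chi(u/(hJ))}.
$$

Here $hJ\ge1$. Derivatives of $F$ of order at most $d+1$ are bounded by $C(1+|u|^{2\nu-d-1})$ for $|u|\le1$, and by $C|u|^{-2\nu}$ for $|u|\ge1$. Since $2\nu>d\ge1$, their $L^1(\mathbb R^d)$ norms are bounded uniformly in $h,J,w$. Thus the inverse Fourier transform of $F$ is at most $C(1+|x|)^{-d-1}$ in absolute value. Poisson summation gives $[G_m^w]_m\le C$.

The diagonal of a reproducing kernel decreases when the norm increases. Taking $w=\max W$, we get

$$
G_m(x,x)\ge G_m^w(x,x)\ge\frac1m\sum_{|k|\le1/h}F(hk)\ge cv_m .
$$

**Step 2: Variable weights.** Fix $x$ and apply (12) with $w=W(x)$:

$$
G_m(x,y)=G_m^w(x,y)-m\int G_m^w(x,s)\{W(s)-W(x)\}G_m(s,y)\,ds. \tag{16}
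$$

Uniform continuity of $W$ gives

$$
\kappa_m:=\sup_x\,m\int\omega_m(x-s)|W(s)-W(x)|\,ds\to0 .
$$

Let $M=\sup_xm\int|G_m(x,y)|\,dy$. Integrating (16) in $y$ gives $M\le C+C\kappa_mM$, so $M\le C$ for $m\ge n_0$.

Now split the integral in (16). Where $|s-y|\ge|x-y|/2$, use $|G_m(s,y)|\le C[G_m]_m\omega_m(x-y)$. Elsewhere use $|G_m^w(x,s)|\le C\omega_m(x-y)$. By symmetry of $G_m$,

$$
[G_m]_m\le C+C\kappa_m[G_m]_m+CM .
$$

The left side is finite, so $[G_m]_m\le C$.

**Step 3: Bias.** The reproducing property gives $f_m=\int G_m(\cdot,y)(\mathcal Af_m+mWf_m)(y)\,dy$. Hence

$$
b_m=f_m-f_0+\int G_m(\cdot,y)\{mW(f_0-f_m)-\mathcal Af_m\}(y)\,dy .
$$

The bound on $b_m$ follows from (15) and $M\le C$. ∎

**Proof of Lemma 5.** Fix $m,j,x,y$. The summands in (7) lie in $[0,v_m]$ and have total mean at most $Cj/m$. Bernstein's inequality gives (7) at $x$ with probability at least $1-m^{-a}$, where $a$ can be made arbitrarily large by increasing $C$.

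Divide the first expression in (8) by $\omega_m(x-y)$ and the second by $h_m^\beta$. Each becomes a centered sum of i.i.d. variables. By Lemma 4, (13) and the boundedness of $w_i^\circ$, the uncentered variables are bounded by $C\{\omega_m(x-X_i)+\omega_m(X_i-y)\}$. They are therefore at most $Cv_m$, and their total variance is at most $Cm\int\omega_m^2\le Cv_m$. Bernstein's inequality bounds the sums by $C\gamma_m$ with probability at least $1-m^{-a}$. Its version for sub-exponential variables gives (9) at $x$ in the same way.

To make these bounds uniform, let $k_x=\Sigma_0(x,\cdot)$. We have

$$
\|k_x-k_{y}\|_{\mathbb H}^2\le C\sum_k\lambda_k(1\wedge|k|^2|x-y|^2)\le C|x-y|^{\alpha\wedge1}. \tag{17}
$$

Also $\|G_m(\cdot,s)\|_{\mathbb H}^2\le G_m(s,s)\le C$, so $G_m$ is uniformly Hölder continuous. The envelope $\omega_m$ is at least $m^{-C}$ and has Lipschitz constant at most $m^C$. By Markov's inequality, $\sum_{i\le m}|\xi_i|\le m^5$ with probability at least $1-Cm^{-4}$.

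It thus suffices to take $x,y$ in a grid of size polynomial in $m$. For large $a$, all bounds for a given $m$ then hold with probability at least $1-m^{-3}$. Summing over $m\ge n$ completes the proof. ∎

**Proof of Proposition 6.** Drop the subscript $m$ from $G_m$, $\zeta^\circ_m$, $\mu_m^\circ$ and $\Sigma_m^\circ$.

**Step 1: Covariance.** Define $\zeta$ as $\zeta^\circ$, with $w_i$ in place of $w_i^\circ$. Note that $w_i-w_i^\circ=r_i''(z_i)$. By (7) and the Cauchy–Schwarz inequality,

$$
|\zeta^\circ|_m\le C,\qquad|\zeta-\zeta^\circ|_m\le C\sqrt\Delta .
$$

By (8) and (14), the kernel $E=G\star_\zeta G$ satisfies $[E]_m\le C(\gamma_m+\sqrt\Delta)$. Applying (12) twice gives $\Sigma-G=-E+E\star_\zeta\Sigma$. Therefore

$$
[\Sigma-G]_m\le C[E]_m\big(1+[\Sigma-G]_m\big).
$$

For small $c_0$ and large $n_0$, this proves the first bound in (10). It applies in particular to $\Sigma^\circ$, with $\Delta=0$.

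**Step 2: Oracle mean.** The function $\bar f=f_0+b_m$ belongs to $\mathbb H$ and satisfies

$$
\langle\bar f,u\rangle_{\mathbb H}=-m\int Wb_mu,\qquad u\in\mathbb H. \tag{18}
$$

Subtracting this from (3) for the oracle sites gives

$$
\langle\mu^\circ-\bar f,u\rangle_{\Sigma^\circ}=\sum_{i\le m}\xi_iu(X_i)-\int b_mu\,d\zeta^\circ .
$$

With $u=\Sigma^\circ(x,\cdot)$, this reads $\mu^\circ-f_0-b_m-U_m=-\Sigma^\circ\star_{\zeta^\circ}b_m$. Write $\Sigma^\circ=G+(\Sigma^\circ-G)$ and use (8), (14) and Step 1. This gives the second bound in (11).

Let $\bar U=\sum_{i\le m}\xi_iG(\cdot,X_i)$. By (12), $U_m=\bar U-\Sigma^\circ\star_{\zeta^\circ}\bar U$. The first bound in (11) follows from (9) and (14). In particular, $\|\mu^\circ-f_0\|_\infty\le C\delta_m$.

**Step 3: General mean.** Subtracting the two versions of (3) gives

$$
\mu-\mu^\circ=-\sum_{i\le m}\big\{r_i'(z_i)+r_i''(z_i)(\mu^\circ(X_i)-z_i)\big\}\Sigma(\cdot,X_i).
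$$

The expression in braces is at most $C(e_i+\delta_m^2)$ in absolute value. Since $[\Sigma]_m\le C$, (7) gives the second bound in (10). ∎

**Proof of Proposition 7.** For a nonincreasing nonnegative sequence $(a_i)$, summation by parts and (7) give

$$
\sup_x\sum_{i\le m}a_i\omega_m(x-X_i)\le C\Big(\frac1m\sum_{i\le m}a_i+a_1\gamma_m^2\Big).
$$

For $a_i=\delta_{i\vee n}^2$ and $m\ge n$, the right side is at most $C\delta_m^2$.

We use induction on $t>t_0$. Put $m=N_t$, and consider the compact convex set

$$
\mathcal K=\big\{(\hat z_i,\sigma_i)_{i\in I_t}:\ \sigma_i\ge0,\ |\hat z_i-z_i|+\sigma_i\le B\delta_m\big\}.
$$

Each point of $\mathcal K$ defines sites for $i\in I_t$ through (5). Together with the sites of $\Pi_{t-1}$, these define a Gaussian measure with some mean $\mu$ and covariance $\Sigma$.

By (6) and the induction hypothesis, $e_i\le CB^2\delta_{i\vee n}^2$ for $N_{t_0}<i\le m$. The first $N_{t_0}$ sites contribute at most $B^2v_m$ to $\Delta$. Thus $\Delta\le CB^2\delta_m^2$, which is at most $c_0$ if $c_1$ is small. Proposition 6 gives

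$$
\|\mu-f_0\|_\infty+\sup_x\Sigma(x,x)^{1/2}\le C_1(\delta_m+B^2\delta_m^2)\le B\delta_m,
$$

provided that $B_0\ge2C_1$ and $c_1\le1/(2C_1)$.

The continuous map $(\hat z_i,\sigma_i)_{i\in I_t}\mapsto(\mu(X_i),\Sigma(X_i,X_i)^{1/2})_{i\in I_t}$ therefore sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point. By Lemma 2, the corresponding Gaussian measure is $\Pi_t$, and the bounds just obtained apply to it. ∎

## Appendix C. Proofs for Section 6

**Proof of Theorem 8.** Apply Proposition 7 with $t_0=0$ and $B=B_0$, and then Proposition 6. This proves the assertions about $\mu_t$ and $\Sigma_t$.

Put $m=N_t$. Under $\Pi_t$, the centered process $f-\mu_t$ has pointwise variance at most $Cv_m$. Its increment variances are bounded by (17), because $\Sigma_t\preceq\Sigma_0$. Dudley's entropy bound and Gaussian concentration (Giné and Nickl, 2016, Chapter 2) give $\Pi_t(\|f-\mu_t\|_\infty>C\gamma_m)\le1/m$. ∎

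**Proof of Theorem 9.** We show that, in the setting of Proposition 7 and with $m=N_t$,

$$
d_V\big(\Pi_t,\Pi(\cdot\mid\mathbf D_{1:t})\big)\le CB^2\sqrt m\,\delta_m^2. \tag{19}
$$

The theorem is the case $t_0=0$, $B=B_0$.

Apply Proposition 3 with $Q=\Pi_t$ and $I=\{1,\dots,m\}$, so that $P$ is the full posterior. Here $\rho\le C\delta_m$ and $\|\mu_t-f_0\|_\infty\le B\delta_m$. By (4), we may take $a_i=C(e_i+B^2\delta_m^2)$. Proposition 7 and (7) give

$$
\sup_x\sum_{j\le m}a_j\omega_m(x-X_j)\le CB^2\delta_m^2 .
$$

Integrating over $x$ gives $\sum_ja_j\le CB^2m\delta_m^2$. Since $[\Sigma_t]_m\le C$,

$$
\sum_{i,j\le m}a_ia_j|\Sigma_t(X_i,X_j)|\le CB^4m\delta_m^4 .
$$

This proves (19). ∎

**Proof of Theorem 10.** Let $n$ be a large auxiliary integer. We first prove

$$
\mathbb E\sum_{t\le n}e_t\le Cn\epsilon_n^2. \tag{20}
$$

**Step 1: A potential.** Let $f_n$ be as in (15), with $n$ so large that $\|f_n\|_\infty\le2.6$. Define

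$$
y_t=\mu_{t-1}(X_t),\quad a_t=y_t-f_n(X_t),\quad s_t=\Sigma_{t-1}(X_t,X_t),\quad g_t=q_t'(\hat z_t).
$$

Then $|g_t|\le1$ and $\sigma_t^2\le s_t\le C$. By (3), $\mu_t=\mu_{t-1}+g_t\Sigma_{t-1}(\cdot,X_t)$, so $\hat z_t=y_t+g_ts_t$. The potential $D_t=\|\mu_t-f_n\|_{\Sigma_t}^2$ satisfies

$$
D_t-D_{t-1}=2g_ta_t+g_t^2s_t+w_t(a_t+g_ts_t)^2 .
$$

The first three derivatives of $\Lambda$ are bounded by $Ce^{-|z|}$. Taylor expansion in (5) therefore gives

$$
|g_t-Y_t+\Lambda(y_t)|+|w_t-\Lambda'(y_t)|\le Cs_te^{-|y_t|}.
$$

Since $|a_t|\le|y_t|+3$, we obtain

$$
D_t-D_{t-1}\le2\{Y_t-\Lambda(y_t)\}a_t+\Lambda'(y_t)a_t^2+Cs_t .
$$

**Step 2: Negative drift.** Direct calculation and the arithmetic–geometric mean inequality give

$$
\frac{\Lambda(z+a)-\Lambda(z)}{a\Lambda'(z+a)}=\int_0^1\big\{\Lambda(z)e^{ua}+(1-\Lambda(z))e^{-ua}\big\}\,du\ge\frac1{\cosh(z/2)} .
$$

Put $\varphi(a)=a^2\wedge|a|$. For $|z|\le2.6$ we have $a\{\Lambda(z+a)-\Lambda(z)\}\ge c\varphi(a)$. Also $\cosh(1.3)<2$. Conditionally on $X_t$ and the past, the mean of $D_t-D_{t-1}$ is thus at most

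$$
C\epsilon_n|a_t|-(2-\cosh1.3)\,a_t\{\Lambda(y_t)-\Lambda(f_n(X_t))\}+Cs_t\le C\epsilon_n^2-2c_2\varphi(a_t)+C_2s_t
$$

for large $n$ and suitable constants $c_2,C_2>0$. Moreover,

$$
(C_2+c_2)s_t\le c_2\varphi(a_t)+C\log(1+w_ts_t).
$$

Indeed, $s_t$ is bounded, so the first term on the right suffices when $|a_t|$ exceeds a constant. Otherwise $w_t\ge c$, and the second term suffices. Summing over $t$ yields

$$
c_2\,\mathbb E\sum_{t\le n}\{\varphi(a_t)+s_t\}\le\|f_n\|_{\mathbb H}^2+Cn\epsilon_n^2+C\,\mathbb E\sum_{t\le n}\log(1+w_ts_t).
$$

**Step 3: Total defect.** The last sum equals $\log\det(\mathbf I+\sum_{t\le n}w_tk_{X_t}\otimes k_{X_t})$, a Fredholm determinant on $\mathbb H$. We have $w_t\le1$, the density $p_X$ is bounded, and $\log\det$ is concave. The expectation is therefore at most

$$
\sum_k\log(1+Cn\lambda_k)\le Ch_n^{-d}=Cnv_n .
$$

Together with (15), this gives $\mathbb E\sum_{t\le n}\{\varphi(a_t)+s_t\}\le Cn\epsilon_n^2$.

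The defects $e_t$ are bounded, because $w_t\le Ce^{-|\hat z_t|}$. Combining this with (6),

$$
e_t\le C\big[1\wedge\{(\hat z_t-z_t)^2+\sigma_t^2\}\big]\le C\{\varphi(a_t)+s_t+\epsilon_n^2\}.
$$

This proves (20).

**Step 4: Conclusion.** Take $t_0=n$ and $B=\sqrt n\,\delta_n$. Then $B\to\infty$, and $B\delta_n\to0$ by (2). By (20), Markov's inequality and Lemma 5, the event in Proposition 7 has probability at least $1-1/n-C/\log n$. On this event, Proposition 7 and (19) give both asserted rates as $t\to\infty$. Since $n$ is arbitrary, the rates hold almost surely. ∎

**Proof of Corollary 11.** Write $\mu=\mu_T$, $\delta=\delta_N$ and $g=\psi/W$. In both settings $\Delta=O_P(\delta^2)$ and $\|\mu-f_0\|_\infty=O_P(\delta)$. Integrating the definition of $\Delta$ over $x$ gives $\sum_ie_i=O_P(N\delta^2)$. Hence (3) implies, uniformly in $u\in\mathbb H$,

$$
\langle\mu,u\rangle_{\mathbb H}=\sum_{i\le N}\{\xi_i-w_i^\circ(\mu-f_0)(X_i)\}u(X_i)+O_P(N\delta^2)\|u\|_\infty. \tag{21}
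$$

Let $(\eta_i,X_i)$ be i.i.d. with $\mathbb E\eta_1^2\le C$. Then

$$
\sup_{\|u\|_{G_N}\le1}\Big|\sum_{i\le N}\{\eta_iu(X_i)-\mathbb E\eta_1u(X_1)\}\Big|=O_P(\sqrt{Nv_N}). \tag{22}
$$

Indeed, the supremum is the norm of the centered sum of the vectors $\eta_iG_N(\cdot,X_i)$, whose squared norms have mean at most $Cv_N$.

Take $u=\mu-f_N$ in (21). By (15) and (22),

$$
\|u\|_{G_N}^2\le O_P(\sqrt N\delta)\|u\|_{G_N}+O_P(N\delta^2).
$$

Thus $\|\mu-f_N\|_{G_N}=O_P(\sqrt N\delta)$.

Next take $u=g_N$, the approximation (15) of $g$ with smoothness $\alpha\wedge\beta$. The left side of (21) is then $O_P(N\delta^2)$. Split $\mu-f_0$ into $\mu-f_N$ and $f_N-f_0$. Apply (22) to the first part, with $\eta_i=w_i^\circ g_N(X_i)$, and Chebyshev's inequality to the second. We obtain

$$
N\int W(\mu-f_0)g_N=\sum_{i\le N}\xi_ig_N(X_i)+O_P(N\delta^2+\sqrt N\delta).
$$

Replacing $g_N$ by $g$ produces errors of the same order, which is $o_P(\sqrt N)$ by (2). Since $\operatorname{Var}(\xi_1g(X_1))=V_\psi$, the central limit theorem gives the first claim.

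Finally, (10) gives

$$
N\operatorname{Var}_{\Pi_T}\Big(\int\psi f\Big)=N\iint\psi(x)G_N(x,y)\psi(y)\,dx\,dy+O_P(\delta).
$$

The bias bound of Lemma 4, applied to $g$, shows that $N\int G_N(\cdot,y)\psi(y)\,dy\to g$ uniformly. This proves the second claim. ∎

## Appendix D. Proofs for Section 7

**Proof of Theorem 12.** We work on $\mathscr E_n$. In the logistic model, $\ell'''=-\Lambda''$ does not depend on $y$ and has the sign of its argument. Choose a smooth $\psi$ such that

$$
a(x)=\tfrac12\psi(x)\,\ell'''(f_0(x))
$$

is nonnegative and not identically zero. In case (b), take $\psi=1$, so that $a\ge c$. Define

$$
H(f)=\sum_{i\le N}\psi(X_i)\,r_i'(f(X_i)).
$$

For $i\in I_t$, put $s(i)=N_t$ and $D_i=(\Sigma_{s(i)}^\circ-\Sigma_N^\circ)(X_i,\cdot)$. Let

$$
R_N=\sum_{i\le N}a(X_i)\big\{(\mu_N^\circ-\mu_{s(i)}^\circ)(X_i)^2-D_i(X_i)\big\}.
$$

**Step 1: The leading accumulated error.** We show that

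$$
\int|H-R_N|\,d\Pi_T=o(N\epsilon_N^2). \tag{23}
$$

The fourth derivative of $\ell$ is bounded, and $|\hat z_i-z_i|+\sigma_i\le C\delta_{s(i)}$. Expanding (5) gives, for all $z$,

$$
r_i'(z)=\tfrac12\ell'''(z_i)\{(z-\hat z_i)^2-\sigma_i^2\}+O\big(|z-\hat z_i|^3+\delta_{s(i)}^3\big).
$$

Under $\Pi_T$, the variable $f(X_i)-\hat z_i$ is normal with mean $y_i=O(\delta_{s(i)})$ and variance $O(v_N)$. The remainders thus contribute $O(\sum_i\delta_{s(i)}^3)=o(N\epsilon_N^2)$ in $L^1(\Pi_T)$.

By (7), the matrix $(|\Sigma_T(X_i,X_j)|)_{i,j}$ has bounded row sums. Hence

$$
\operatorname{Var}_{\Pi_T}\Big(\sum_ia(X_i)(f(X_i)-\hat z_i)^2\Big)\le C\sum_iy_i^2+C\sum_{i,j}\Sigma_T(X_i,X_j)^2\le CN\delta_N^2 .
$$

This is $o(N^2\epsilon_N^4)$, because $N\epsilon_N^2$ grows polynomially. So $H$ may be replaced by

$$
\sum_ia(X_i)\{y_i^2+\Sigma_T(X_i,X_i)-\sigma_i^2\}.
$$

By Theorem 8, this differs from $R_N$ by $O(\sum_i\delta_{s(i)}^3)$. This proves (23).

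The next two steps show that, outside an event of probability $o(1)$,

$$
|R_N|\ge cN\epsilon_N^2. \tag{24}
$$

Both use the block $\mathcal I=\{i:\eta N<i\le2\eta N\}$, where $\eta>0$ is a small constant. For large $T$ and $i\in\mathcal I$, we have $\eta N\le s(i)\le3\eta N$.

**Step 2: Case (a).** Here $\epsilon_m^2=v_m$ and $h_m^\beta\delta_m=o(v_m)$. Put $V_i=(U_N-U_{s(i)})(X_i)$. By (11),

$$
R_N=\sum_ia(X_i)\{V_i^2-D_i(X_i)\}+o(Nv_N).
$$

Condition on the design. In the logistic model, the weights $w_i^\circ$, the kernels $\Sigma_m^\circ$ and the events (7) and (8) depend only on the design. The bounds on $\Sigma_m^\circ$ use only these events. The $\xi_i$ are independent, centered and bounded, with variances $w_i^\circ\ge c$.

On $\mathbb H$, let $S_m=(\mathbf I+\sum_{i\le m}w_i^\circ k_{X_i}\otimes k_{X_i})^{-1}$. Then $\Sigma_m^\circ(x,\cdot)=S_mk_x$ and $U_m=S_m\sum_{i\le m}\xi_ik_{X_i}$. The last sum has covariance $S_m^{-1}-\mathbf I$. Expanding, for $s\le N$,

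$$
\operatorname{Cov}(U_N-U_s)=S_s-S_N-(S_s-S_N)^2 .
$$

Consequently,

$$
\mathbb EV_i^2-D_i(X_i)=-\|D_i\|_{\mathbb H}^2. \tag{25}
$$

By Lemma 4 and (10), $\Sigma_m^\circ(x,x)\asymp v_m$. For small $\eta$ and $i\in\mathcal I$, it follows that $D_i(X_i)\ge v_N$. The envelope also gives $\int WD_i^2\le C_\eta v_N/N$. With $m=\lceil\eta'N\rceil$, the reproducing property of $G_m$ yields

$$
v_N^2\le D_i(X_i)^2\le Cv_m\|D_i\|_{\mathbb H}^2+CC_\eta\frac{mv_m}{Nv_N}\,v_N^2 .
$$

Since $mv_m/(Nv_N)=(m/N)^{d/(2\nu)}$, a small constant $\eta'$ makes the last term at most $v_N^2/2$. Thus $\|D_i\|_{\mathbb H}^2\ge cv_N$ on $\mathcal I$. By the law of large numbers, $\sum_{i\in\mathcal I}a(X_i)\ge cN$ with probability tending to one. By (25), the conditional mean of $\sum_ia(X_i)\{V_i^2-D_i(X_i)\}$ is then at most $-cNv_N$.

It remains to bound the fluctuations. Put $M=\lfloor N/\log N\rfloor$. Since $\mathbb EV_i^2\le Cv_i$, the centered terms with $i\le M$ have total $L^1$ norm $O(Mv_M)=o(Nv_N)$.

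For $n\le s\le s'$, we have $\omega_{s'}\le\omega_s$. Hence (7) and (13) give

$$
|\operatorname{Cov}(U_s(x),U_{s'}(y))|\le C\omega_s(x-y).
$$

For $i,j>M$, it follows that

$$
|\operatorname{Cov}(V_i,V_j)|\le C\omega_M(X_i-X_j)\le(\log N)^C\omega_N(X_i-X_j).
$$

The standardized $\xi_i$ have bounded fourth moments. The variance formula for quadratic forms and (7) now give

$$
\operatorname{Var}\Big(\sum_{i>M}a(X_i)V_i^2\Big)\le C\sum_{i,j>M}\operatorname{Cov}(V_i,V_j)^2\le(\log N)^CNv_N=o(N^2v_N^2).
$$

This proves (24) in case (a).

**Step 3: Case (b).** By (18), the Fourier coefficients of $f_0$ satisfy

$$
|\hat f_0(k)|\le(1+Cm\lambda_k)\|b_m\|_{L^2}.
$$

Choose $k=(2^j,0,\dots,0)$ with $1\le2^jh_m<2$. This gives $\|b_m\|_{L^2}\ge c\epsilon_m$.

The variables $b_{s(i)}(X_i)^2$, $i\in\mathcal I$, are independent and bounded by $C\epsilon_{\eta N}^2$. Their means are at least $c\epsilon_{\eta N}^2$, with $c$ independent of $\eta$. By Chebyshev's inequality, their average is at least $c\epsilon_{\eta N}^2/2$ with probability tending to one.

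Since $\beta<\alpha$, (11) gives $\mu_m^\circ-f_0=b_m+o(\epsilon_m)$ uniformly. For $i\in\mathcal I$ and large $N$, therefore,

$$
(\mu_N^\circ-\mu_{s(i)}^\circ)(X_i)^2\ge\tfrac12b_{s(i)}(X_i)^2-C\epsilon_N^2 .
$$

Choose $\eta$ so small that $\epsilon_{\eta N}/\epsilon_N$ is a large constant. The squared terms in $R_N$ then sum to at least $cN\epsilon_N^2$. The remaining terms are $O(Nv_N)=o(N\epsilon_N^2)$. This proves (24) in case (b).

**Step 4: From the accumulated error to total variation.** Under $\Pi_0$, write $f=\theta\psi+f^\perp$, where $\theta\sim\mathcal N(0,\|\psi\|_{\mathbb H}^{-2})$ is independent of $f^\perp$. Let $Q=\Pi_T$, and let $P$ be the full posterior. Both have densities with respect to the product of $d\theta$ and the law of $f^\perp$. The second $\theta$-derivatives of their log densities lie in $[-C_3N,0]$ for a constant $C_3$.

Put $\partial=(C_3N)^{-1/2}\partial_\theta$. Let $S_P$ and $S_Q$ be the $\partial$-derivatives of the two log densities, so that $S_P-S_Q=H/\sqrt{C_3N}$. With $\tau=R_N/\sqrt{C_3N}$, equations (23) and (24) give

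$$
|\tau|\ge c\sqrt N\epsilon_N^2,\qquad\int|S_P-S_Q-\tau|\,dQ\le\kappa|\tau|,\qquad\kappa=o(1).
$$

Integration by parts gives $\int(S_Pu+\partial u)\,dP=0$, and likewise for $Q$. In particular, $\int S_P^2\,dP\le1$ and $\int S_Q^2\,dQ\le1$.

Take $u=1/(1+S_P^2)$ and $\phi=S_Pu+\partial u$. Then $|\phi|\le3/2$ and $\int\phi\,dP=0$. Jensen's inequality gives $\int u\,dP\ge1/2$. Hence

$$
3d_V(P,Q)\ge\Big|\int\phi\,dQ\Big|=\Big|\int(S_P-S_Q)u\,dQ\Big|\ge|\tau|\Big(\frac12-d_V(P,Q)-\kappa\Big).
$$

Once $\kappa\le1/8$, this gives $d_V(P,Q)\ge(1/4)\wedge(|\tau|/24)$, which is the first assertion.

Finally, the event $\{|S_P|\ge|\tau|/4\}$ has $P$-probability at most $16/\tau^2$. Its complement has $Q$-probability at most $16/\tau^2+2\kappa$. Therefore

$$
d_V(P,Q)\ge1-32/\tau^2-2\kappa,
$$

which gives the second assertion. ∎

**Proof of Proposition 13.** Put $m=N_t$. Apply Proposition 3 with $Q=\Pi_t$ and $I=I_t$, so that $P=\widetilde\Pi_t$. For $i\in I_t$ we have $\hat z_i=\mu_t(X_i)$ and $\sigma_i^2\le Cv_m$. By (6), we may take $a_i=Cv_m\log m$. By Proposition 6 and (7),

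$$
\sum_{j\in I_t}|\Sigma_t(X_i,X_j)|\le C(1\wedge n_tv_m).
$$

The claim follows, since $m^{-2}\le v_m^{3/2}$. ∎
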